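# Distribution-Free Testing for Monomials with One or Two Rounds of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much adaptivity is needed for distribution-free testing of monotone and general monomials over $n$ variables. Dolev and Ron (*Theory of Computing, 2011*) test these classes with $O(\sqrt n\log n/\varepsilon)$ queries. Chen and Xie (*SODA, 2016*) do so with $\widetilde O(n^{1/3}/\varepsilon^5)$ queries, and show that the exponent $1/3$ is optimal. Both testers rely on binary search, and so use a logarithmic number of rounds of queries.

We give a *non-adaptive* tester with query complexity $O(\sqrt{n/\varepsilon}\,\log n+1/\varepsilon)$, and prove that every non-adaptive tester needs $\Omega(\sqrt{n/(\varepsilon\log n)})$ queries when $\log^3n/n\le\varepsilon\le1/20$. We also give a *two-round* tester with query complexity $O((n/\varepsilon)^{1/3}+\log^2n/\varepsilon)$, which improves on both of the earlier bounds. Our testers have one-sided error. For small constant $\varepsilon$, the complexity of the problem is thereby determined, up to polylogarithmic factors, for every number of rounds.

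**Key words and phrases:** property testing, distribution-free testing, monomials, adaptivity, lower bounds

## 1 Introduction

A tester for a class of functions inspects a few values of an unknown function $f$, and decides whether $f$ belongs to the class or is far from all its members. In the *distribution-free* model of Goldreich, Goldwasser and Ron [9], distance is measured under an unknown distribution $D$. The tester receives labeled samples from $D$ and may also query $f$ on points of its choice. Both kinds of access count towards its query complexity.

Monomials are a basic example of a class that is easier to test than to learn in this model. Glasner and Servedio [8] proved a lower bound of $\widetilde\Omega(n^{1/5})$, and Dolev and Ron [6] gave the first sublinear tester, whose complexity is $O(\sqrt n\log n/\varepsilon)$. Chen and Xie [5] then obtained an upper bound of $O((n^{1/3}/\varepsilon^5)\log^7(n/\varepsilon))$ and, for a small constant $\varepsilon$, a lower bound of $\Omega(n^{1/3}/\log^3n)$. Queries are essential here: Chen, Fei and Patel [3] showed that a tester that only sees samples needs $\widetilde\Omega(n)$ of them.

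The testers of [5, 6] are adaptive, since they run a binary search on sampled points. This raises two questions. What is the complexity when all queries must be made in a single batch, after the labeled sample is seen? And how many batches are needed to reach $n^{1/3}$? To our knowledge, the answer to the first question was only known to lie between $\widetilde\Omega(n^{1/3})$ and $O(n)$, even for constant $\varepsilon$.

**Our results** We answer both questions. Each of the following holds for monotone monomials and for general monomials.

1. There is a non-adaptive one-sided error tester with complexity $O(\sqrt{n/\varepsilon}\,\log n+1/\varepsilon)$ (Theorems 3.6 and 4.1). This strengthens the main theorem of [6] by removing adaptivity and improving the dependence on $\varepsilon$.
2. For $\log^3n/n\le\varepsilon\le1/20$, every non-adaptive tester, even with two-sided error, has complexity $\Omega(\sqrt{n/(\varepsilon\log n)})$ (Theorem 5.4). In this range the first tester is therefore optimal in both $n$ and $\varepsilon$, up to a factor of $O(\log^{3/2}n)$.
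3. There is a two-round one-sided error tester with complexity $O((n/\varepsilon)^{1/3}+\log^2n/\varepsilon)$ (Theorems 3.7 and 4.1). This improves on [5] in the number of rounds, the dependence on $\varepsilon$, and the logarithmic factors.

For a sufficiently small constant $\varepsilon$ we obtain the following picture.

| Rounds of queries | Complexity | Upper bound | Lower bound |
|---|---|---|---|
| none | $\widetilde\Theta(n)$ | by learning [9] | [3] |
| one | $\widetilde\Theta(n^{1/2})$ | this paper | this paper |
| two or more | $\widetilde\Theta(n^{1/3})$ | this paper | [5] |

**Adaptive vs. non-adaptive testing of monomials** Given a point on which $f$ is $0$, the binary search of [6] finds a *representative* index $j$. If $f$ is a monotone monomial, then $x_j$ must be one of its variables. The tester of [5] gets below $\sqrt n$ by placing $j$ in further queries. We show that a single round suffices to *find* representatives. A non-adaptive tester, however, learns them too late to ask about them.

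Such a tester could try to hit representatives blindly, by pooling indices from many samples in one query. Our lower bound rules this out. As in [8], each sample hides one special index, and as in [5], the rest of the sample consists of random blocks of indices. The new ingredient is that a small fraction of the blocks are *toxic*: touching one forces the answer $0$. The tester cannot tell which samples contain toxic blocks, so a query that draws heavily on more than a few samples labeled $0$ is wasted.

**Our testers: Ideas and techniques** We replace binary search by subsampling at geometrically decreasing rates. This is the isolation idea of Valiant and Vazirani [10], and it is known in group testing that one defective item can be found with $O(\log^2n)$ non-adaptive tests [1]. That guarantee assumes that $f$ is a monomial. We need one for arbitrary $f$, and prove that with constant probability the procedure finds either a representative or a proof that $f$ is not a monotone monomial.

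Suppose that $f$ is far from every monotone monomial. Then there is substantial weight on indices for which the samples give conflicting evidence: they occur as representatives, and also as zeros of points on which $f$ is $1$. The tester of [6] waits until it sees both kinds of evidence for the same index. We use a third opinion on each index $j$, namely the value of $f$ on the point whose only zero is $j$. This opinion must contradict one of the other two, and it can be requested for random indices in advance.

The two-round tester checks many indices with each query. Following [5], it compares a random set that happens to contain a representative with a random set to which a representative was added on purpose. In [5] these sets are drawn from the zeros of the sampled points. We instead complete them with random indices from all of $[n]$ that were screened in the first round. The two distributions then coincide exactly, which makes the analysis short.

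**Other related work** Our definition of a non-adaptive tester is that of Chen, Liu, Servedio, Sheng and Xie [4], who proved an exponential adaptivity gap for distribution-free junta testing. Canonne and Gur [2] study rounds of adaptivity in property testing in general. The bipartite graph underlying our Claim 3.5 is a variant of the one in [5]. The use of duality to pass from vertex covers to fractional matchings in this setting is due to [3] (see also [7]).

**Organization** Section 2 contains the definitions. Section 3 presents both testers for monotone monomials, and Section 4 carries them over to general monomials. The lower bound is proved in Section 5.

**Further research** A gap of $\log^{3/2}n$ remains between our non-adaptive bounds. It would also be interesting to know whether decision lists, which have a sublinear adaptive tester [3], have a sublinear non-adaptive one.

## 2 Preliminaries

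We assume $n\ge2$, write $[n]=\{1,\dots,n\}$, and use $\log$ for the base-2 logarithm. We identify a point $y\in\{0,1\}^n$ with its set of zeros $\{j:y_j=0\}$, so that $1^n$ is the empty set. A set $Z$ is *positive* if $f(Z)=1$ and *negative* if $f(Z)=0$. For $X\subseteq[n]$, we denote by $X_p$ the distribution of a subset that contains each element of $X$ independently with probability $p$.

**Definition 2.1** (Monomials). The class $\mathcal{MON}$ consists of all conjunctions of literals, including the two constant functions. For $S\subseteq[n]$ let $h_S=\bigwedge_{j\in S}x_j$, so that $h_S(Z)=1$ exactly when $Z\cap S=\emptyset$. The functions $h_S$ form the class $\mathcal{MON}_{\mathcal M}$ of monotone monomials.

**Definition 2.2** (Distance). Let $\mathrm{dist}_D(f,g)=\Pr_{X\sim D}[f(X)\ne g(X)]$. For a class $\mathcal F$, let $\mathrm{dist}_D(f,\mathcal F)=\min_{g\in\mathcal F}\mathrm{dist}_D(f,g)$.

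**Definition 2.3** (Distribution-free testing in $r$ rounds). An *$r$-round tester* for $\mathcal F$ is given $n$ and $0<\varepsilon<1$. It first receives independent samples from an unknown distribution $D$, labeled by $f$. It then makes $r$ batches of queries to $f$, where each batch may depend on the labeled samples and on the answers to earlier batches.

- If $f\in\mathcal F$, it must accept with probability at least $2/3$.
- If $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$, it must reject with probability at least $2/3$.

Its *(query) complexity* is the worst-case total number of samples and queries. It is *non-adaptive* if $r=1$, and has *one-sided error* if it never rejects a member of $\mathcal F$.

Independent copies of a tester can run in parallel. Hence, for a one-sided error tester, it suffices to establish a positive constant rejection probability.

## 3 Testing monotone monomials in one and two rounds

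We first describe the evidence on which the testers reject, and a procedure that they both use.

### 3.1 Violations and the isolation procedure

The next notion corresponds to containing an edge of the violation hypergraph of [6].

**Definition 3.1** (Violating collections). A collection of sets is *violating* if one of its negative members is contained in the union of its positive members. In particular, this is the case if it contains $\emptyset$ and $\emptyset$ is negative.

If $f=h_S$, then every negative set meets $S$ and no positive set does, so there are no violating collections.

> **Algorithm 1. Isolation** (Input: $X\subseteq[n]$)
>
> Let $L=\lceil\log n\rceil+2$ and $K=\lceil24\ln(2n)\rceil$.
>
> 1. For $i=0,\dots,L-1$, draw $U_i\sim X_{2^{-i}}$, and then draw $V_{i,1},\dots,V_{i,K}\sim(U_i)_{1/2}$ independently. Query all these sets, and also $\emptyset$.
> 2. If the queried sets form a violating collection, then output *fail* and halt.
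> 3. Let $W_i$ consist of the elements of $U_i$ that lie in no positive $V_{i,r}$. If there is an $i$ such that $U_i$ is negative and $|W_i|=1$, then output the element of $W_i$ for the least such $i$. Otherwise output nothing.

The procedure makes $O(\log^2n)$ queries, all in one batch. We call an index that it outputs a *representative*. Step 3 immediately gives the following.

**Observation 3.2.** *If Algorithm 1 outputs $j$ on input $X$, then $j\in X$, and its queries together with any positive set containing $j$ form a violating collection.*

The next lemma makes no assumption on $f$.

**Lemma 3.3.** *If $X$ is negative, then with probability at least $\gamma=1/160$, Algorithm 1 either fails or outputs an index.*

*Proof.* If $\emptyset$ is negative then the procedure always fails, so assume it is positive. Let $\delta_i$ be the probability that a set drawn from $X_{2^{-i}}$ is negative. Then $\delta_0=1$ and $\delta_L\le n2^{-L}\le1/4$. Fix $i<L$ with $\delta_i>1/4\ge\delta_{i+1}$, and write $\Delta=\delta_i$, $\delta=\delta_{i+1}$, $U=U_i$ and $V=V_{i,1}$.

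Let $v$ be the probability that $U$ is positive and $V$ is negative. This event makes the procedure fail, so we may assume $v<1/160$.

Put $p=2^{-i-1}$ and draw $V',V''\sim X_p$ independently. Form $U'$ by adding to $V'\cup V''$ each remaining element of $X$ independently with probability $p^2/(1-p)^2$. Each element lies in $U'$ with probability $2p$, and both $(U',V')$ and $(U',V'')$ are distributed as $(U,V)$. At least one of $V',V''$ is negative with probability $2\delta-\delta^2$. Therefore
$$\tfrac74\delta\le2\delta-\delta^2\le\Delta+2v\le\tfrac{21}{20}\Delta,$$
which gives $\delta\le3\Delta/5$.

Let $\psi(U)=\Pr[V\text{ is negative}\mid U]$, so that $\mathbb E[\psi(U)]=\delta$. By Markov's inequality, $\Pr[\psi(U)>2/3]\le9\Delta/10$. Hence, with probability at least $\Delta/10\ge1/40$, the set $U$ is negative and $\psi(U)\le2/3$.

Fix such a $U$. For distinct $j,j'\in U$, each $V_{i,r}$ is positive and meets $\{j,j'\}$ with probability at least $1/3-1/4=1/12$. Thus $\Pr[|W_i|\ge2]\le n^2e^{-K/12}\le1/4$. If $|W_i|\le1$, then the procedure fails or outputs an index. The overall probability is at least $(1/40)(3/4)>\gamma$. □

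### 3.2 The testers

Let $\eta=\gamma\varepsilon/4$. For integers $s_2\ge s_1\ge16/\eta$, let $\kappa_1=\eta s_1/4$ and $\kappa_2=\eta s_2/4$, and note that both are at least $4$. Each tester begins with the following *sampling stage*.

- Take a sample $T$ of size $s_1$ and run Algorithm 1 independently on each of its sets. Let $J$ be the set of representatives obtained.
- Take another sample $T'$ of size $s_2$. Let $B$ be the union of the positive sets in $T'$.

> **Algorithm 2. Non-Adaptive Test** (Parameter: an integer $s\ge16/\eta$)
>
> 1. Perform the sampling stage with $s_1=s_2=s$.
> 2. In the same batch, query $\{j\}$ for $\lceil n/\kappa_1\rceil$ independent uniform indices $j\in[n]$.
> 3. Reject if and only if the sampled and queried sets form a violating collection.

> **Algorithm 3. Two-Round Test**
>
> Let $s_1=\lceil16/\eta\rceil$, $s_2=\max\{s_1,\lceil(n/\varepsilon)^{1/3}\rceil\}$ and $p=1/\sqrt{\kappa_2n}$.
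>
> 1. Draw $R\sim[n]_p$. If $|R|>100pn$, then accept and halt.
> 2. (First round.) Perform the sampling stage, and query $\{j\}$ for every $j\in R$. Let $R^+=\{j\in R:f(\{j\})=1\}$.
> 3. (Second round.)
>    - (a) For every $j\in J$, query $\{j\}$ and $R^+\cup\{j\}$.
>    - (b) For $\lceil16/(\kappa_2p)\rceil$ independent sets $R'\sim B_p$, query $(R^+\setminus B)\cup R'$.
> 4. Reject if and only if the sampled and queried sets form a violating collection.

Neither tester ever rejects a monotone monomial. The queries of Algorithm 2 do not even depend on the labels of the samples.

### 3.3 The analysis of the non-adaptive tester

Both analyses rest on the next lemma. One should think of $I$ as a guess for the set of variables of $f$. The lemma says that unless the sampling stage already yields a violation, it contradicts this guess on many distinct indices.

**Lemma 3.4.** *Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$, and fix any $I\subseteq[n]$. With probability at least $1/2$ over the sampling stage, at least one of the following holds:*

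1. *some run of Algorithm 1 fails, or $J\cap B\ne\emptyset$;*
2. *$|B\cap I|\ge\kappa_2$;*
3. *$|J\setminus I|\ge\kappa_1$.*

The idea is to find a single weighting of the indices that bounds from below both their chance of entering $J$ and their chance of entering $B$. Heavy indices then tend to enter both sets, while light indices supply many distinct elements.

Let $\rho(j)$ be the probability that Algorithm 1 outputs $j$ on input $X\sim D$, and let $\rho_{\rm fail}$ be the probability that it fails.

**Claim 3.5.** *Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$ and $\rho_{\rm fail}<\eta$. Then there are numbers $\mu(j,Y)\ge0$, indexed by positive sets $Y$ and indices $j\in Y$, such that with $\mu(j)=\sum_Y\mu(j,Y)$,*
$$\mu(j)\le\rho(j)\ \text{ for all } j,\qquad\sum_{j\in Y}\mu(j,Y)\le D(Y)\ \text{ for all } Y,\qquad\sum_j\mu(j)\ge3\eta .$$

*Proof.* Build a network with an arc of capacity $\rho(j)$ from the source to each index $j$, an arc of infinite capacity from $j$ to each positive $Y\ni j$, and an arc of capacity $D(Y)$ from each positive $Y$ to the sink. We need a flow of value at least $3\eta$. By the max-flow min-cut theorem, it suffices to bound the capacity of every finite cut.

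Let $S$ be the set of indices on the source side of such a cut. Let $d_1$ be the weight under $D$ of the positive sets that meet $S$, and let $d_0$ be the weight of the negative sets that are disjoint from $S$. Then $d_0+d_1=\mathrm{dist}_D(f,h_S)>\varepsilon$. By Lemma 3.3 and Observation 3.2,
$$\gamma d_0\le\rho_{\rm fail}+\sum_{j\notin S}\rho(j).$$
The capacity of the cut is therefore at least $d_1+\sum_{j\notin S}\rho(j)\ge\gamma\varepsilon-\eta=3\eta$. □

*Proof of Lemma 3.4.* If $\rho_{\rm fail}\ge\eta$, then Item 1 holds with probability at least $1-e^{-16}$. Otherwise, take $\mu$ from Claim 3.5. Call $j$ *light* if $j\in I$ and $\mu(j)<1/s_2$, or if $j\notin I$ and $\mu(j)<1/s_1$. Call all other indices *heavy*. One of the following three classes has $\mu$-weight at least $\eta$.

THE HEAVY INDICES. Since $\rho\ge\mu$, the set $J$ contains a heavy index $j$ with probability at least $1-e^{-16}$. A sample is positive and contains $j$ with probability at least $\mu(j)\ge1/s_2$. As $T'$ is independent of $J$, Item 1 holds with probability at least $(1-e^{-16})(1-1/e)>1/2$.

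THE LIGHT INDICES IN $I$. For the sake of the analysis, give each positive sample $Y$ in $T'$ at most one mark, choosing the mark $j\in Y$ with probability $\mu(j,Y)/D(Y)$. The samples then receive the mark $j$ independently with probability $\mu(j)$, and all marks belong to $B$. Let $M$ be the number of distinct light indices of $I$ that occur as marks. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb E[M]\ge\sum_{j\in I\text{ light}}\bigl(1-e^{-s_2\mu(j)}\bigr)\ge s_2\eta/2=2\kappa_2\ge8 .$$
The indicators that make up $M$ have non-positive covariances, because $1-\mu(j)-\mu(j')\le(1-\mu(j))(1-\mu(j'))$. Hence $\mathrm{Var}[M]\le\mathbb E[M]$, and Chebyshev's inequality gives $\Pr[M<\kappa_2]\le4/\mathbb E[M]\le1/2$. This yields Item 2.

THE LIGHT INDICES OUTSIDE $I$. When a run of Algorithm 1 outputs $j$, mark it by $j$ with probability $\mu(j)/\rho(j)$. The runs receive the mark $j$ independently with probability $\mu(j)$, and all marks belong to $J$. The same calculation, with $s_1$ in place of $s_2$, yields Item 3. □

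From now on let $I_f=\{j:f(\{j\})=0\}$.

**Theorem 3.6.** *For every $s\ge1/\varepsilon$, the class $\mathcal{MON}_{\mathcal M}$ has a non-adaptive one-sided error tester that takes $O(s)$ samples and has complexity $O(s\log^2n+n/(\varepsilon s))$. It also has a non-adaptive one-sided error tester with complexity*
$$O\bigl(\sqrt{n/\varepsilon}\,\log n+1/\varepsilon\bigr).$$

*Proof.* Multiply $s$ by a constant and round up so that $s\ge16/\eta$, and run Algorithm 2. Its complexity is as in the first statement.

Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$, and apply Lemma 3.4 with $I=I_f$. Under Item 1 the tester rejects, by Observation 3.2. Under Item 2 it rejects if Step 2 picks an index of $B\cap I_f$, since this gives a negative singleton inside a positive sample. Under Item 3 it rejects if Step 2 picks an index of $J\setminus I_f$, again by Observation 3.2. In each of the last two cases there are at least $\kappa_1=\kappa_2$ suitable indices, so one is picked with probability at least $1-1/e$. The rejection probability thus exceeds $0.3$, and four parallel copies suffice.

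For the second statement, if $\varepsilon\ge\log^2n/n$ then take $s=\sqrt{n/\varepsilon}/\log n\ge1/\varepsilon$. Otherwise $n\le\sqrt{n/\varepsilon}\,\log n$, and we can afford to query all singletons, which determines $I_f$. We then reject if $f$ and $h_{I_f}$ differ on one of $\lceil2/\varepsilon\rceil$ samples. A monotone monomial equals $h_{I_f}$, while a function at distance more than $\varepsilon$ is rejected with probability at least $1-e^{-2}$. □

### 3.4 The analysis of the two-round tester

Here we apply Lemma 3.4 with a different guess $I$, which consists of the indices whose effect on $f$ survives the addition of a random screened set.

**Theorem 3.7.** *The class $\mathcal{MON}_{\mathcal M}$ has a two-round one-sided error tester with complexity*
$$O\bigl((n/\varepsilon)^{1/3}+\log^2n/\varepsilon\bigr).$$

*Proof.* We have $pn=1/(\kappa_2p)=\sqrt{n/\kappa_2}=O((n/\varepsilon)^{1/3})$, so Algorithm 3 has the stated complexity. By Markov's inequality it halts in Step 1 with probability at most $1/100$. We analyze it without this cutoff and subtract $1/100$ at the end.

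Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$. The set $R^+$ has distribution $([n]\setminus I_f)_p$ and is independent of the sampling stage. Define
$$I=\bigl\{j\in I_f:\ \Pr[R^+\cup\{j\}\text{ is negative}]\ge1/2\bigr\},$$
and fix an outcome of the sampling stage that satisfies one of the items of Lemma 3.4. Under Item 1 the tester rejects. Under Item 3, take $j\in J\setminus I$. Either $\{j\}$ is positive, or $R^+\cup\{j\}$ is positive with probability greater than $1/2$. By Observation 3.2, the tester rejects with probability at least $1/2$.

It remains to consider Item 2. If $|B\cap I_f|\ge1/p$, then $R$ meets $B\cap I_f$ with probability at least $1-1/e$, and in that event the tester rejects. So assume $|B\cap I_f|<1/p$. Since $p\le1/2$, this implies $(1-p)^{|B\cap I_f|}\ge1/4$.

Let $P=R^+\setminus B$, and for $j\in B\cap I$ let
$$\tau_j(P)=\Pr_{P'\sim(B\setminus I_f)_p}\bigl[P\cup P'\cup\{j\}\text{ is negative}\bigr].$$
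The set $P\cup P'$ is distributed exactly as $R^+$, so $\mathbb E[\tau_j(P)]\ge1/2$. The average of $\tau_j(P)$ over $j\in B\cap I$ lies in $[0,1]$, and is therefore at least $1/4$ with probability at least $1/3$.

Fix such a $P$. By considering the disjoint events $R'\cap I_f=\{j\}$, we see that each query in Step 3(b) is negative with probability at least
$$\sum_{j\in B\cap I}p(1-p)^{|B\cap I_f|-1}\,\tau_j(P)\ \ge\ \kappa_2p/16 .$$
Hence one of these queries is negative with probability at least $1-1/e$. That query is contained in $R^+\cup B$, which is a union of positive sets seen by the tester, so the tester rejects.

The total rejection probability is at least $\frac12\cdot\frac13(1-1/e)-\frac1{100}>0.09$, and a constant number of parallel copies suffices. □

## 4 Testing (general) monomials

We use a positive sample as a reference point, as Dolev and Ron do [6]. Since samples arrive with their labels, this takes no additional round.

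**Theorem 4.1.** *Theorems 3.6 and 3.7 hold with $\mathcal{MON}$ in place of $\mathcal{MON}_{\mathcal M}$.*

*Proof.* Take $\lceil3/\varepsilon\rceil$ additional samples, and accept if none is positive. Otherwise let $w\in\{0,1\}^n$ be the first positive one. Let $f^w(Z)$ be the value of $f$ at the point obtained from $w$ by flipping the coordinates in $Z$. Let $D^w$ be the distribution of $\{j:y_j\ne w_j\}$ for $y\sim D$. Run two copies of the tester for $\mathcal{MON}_{\mathcal M}$ on $(f^w,D^w)$, and reject if either copy rejects. Each sample or query is simulated by a single sample or query.

If $f$ is a monomial, then $w$ satisfies all its literals. Hence $f^w=h_S$, where $S$ is the set of its variables, and we accept.

Suppose that $\mathrm{dist}_D(f,\mathcal{MON})>\varepsilon$. As the all-0 function is a monomial, a point $w$ is found with probability at least $1-e^{-3}$. Every $h_S$ equals $g^w$ for some monomial $g$, so $\mathrm{dist}_{D^w}(f^w,\mathcal{MON}_{\mathcal M})>\varepsilon$. We reject with probability at least $(1-e^{-3})\cdot8/9>2/3$. □

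## 5 A lower bound for non-adaptive testers

Let $n$ be sufficiently large and let $\varepsilon\le1/20$. Consider a non-adaptive tester that takes $s$ samples and has complexity $q\ge\max\{s,1\}$. Set
$$\lambda=16\varepsilon,\quad k=4\lceil\log n\rceil,\quad t=\lceil100\lambda s+\log n\rceil,\quad N=512kt,\quad m=\lfloor n/4\rfloor,\quad\ell=\lfloor n/(2N)\rfloor .$$
We assume that
$$qtk\le\zeta n\tag{5.1}$$
for a sufficiently small absolute constant $\zeta>0$, and derive a contradiction. Since $t=O(qk)$, this assumption implies that $N/m$, $t^2/m$ and $q/\ell$ are all $O(\zeta)$.

We use the following estimate several times. If each of $k$ trials succeeds with probability at most $1/256$, conditioned on any outcome of the earlier trials, then
$$\Pr[\text{at least }k/4\text{ trials succeed}]\le2^k\,256^{-k/4}\le n^{-4}.\tag{5.2}$$

### 5.1 The two distributions over instances

Fix pairwise disjoint subsets of $[n]$: two sets $A_0,A_1$ of size $m$, whose elements are called *tags*, and $N$ *blocks* $G_1,\dots,G_N$ of size $\ell$. For $\sigma\in[N]^k$ and a tag $a$, let
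$$G(\sigma,a)=\{a\}\cup G_{\sigma(1)}\cup\dots\cup G_{\sigma(k)}.$$
Choose a uniformly random set $\Lambda\subseteq[N]$ of size $N/k$, and call the corresponding blocks *toxic*. Let $S$ be the union of $A_1$ and the toxic blocks.

**The yes-instance.** The function is $h_S$. A sample is of one of three types.

- With probability $1-\lambda$ it is *trivial*, and equals $\emptyset$.
- With probability $\lambda/2$ it has *type $+$*, and equals $G(\sigma,a)$ for uniform $\sigma\in([N]\setminus\Lambda)^k$ and uniform $a\in A_0$.
- With probability $\lambda/2$ it has *type $-$*, and equals $G(\sigma,a)$ for uniform $\sigma\in[N]^k$ and uniform $a\in A_1$.

**The no-instance.** Give each $a\in A_0$ an independent uniform *key* $\sigma_a\in[N]^k$. A set $Z$ *unlocks* $a$ if $a\in Z$ and $Z$ meets $G_{\sigma_a(r)}$ for at least $k/4$ values of $r$. The function $g$ is defined by
$$g(Z)=0\iff Z\cap S\ne\emptyset\ \text{ or }\ Z\text{ unlocks some }a\in A_0 .$$
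The distribution $D$ is as above, except that a sample of type $-$ equals $G(\sigma_a,a)$ for uniform $a\in A_0$.

In both cases the instance is relabeled by an independent uniform permutation $\pi$ of $[n]$. Thus the tester sees a sample $X$ as $\pi(X)$, and a query $Q$ is answered by the value of the function at $\pi^{-1}(Q)$.

**Lemma 5.1.** *With probability $1-o(1)$, the no-instance satisfies $\mathrm{dist}_D(g,\mathcal{MON})>\varepsilon$.*

*Proof.* Relabeling does not affect the distance, so we ignore $\pi$. Fix $\Lambda$. Samples of type $-$ are always negative. A fixed set of type $+$ is negative only if it unlocks its own tag, which by (5.2) has probability at most $n^{-4}$ over the keys. By Markov's inequality, with probability $1-o(1)$ the keys are such that a sample of type $+$ is negative with probability at most $1/n$.

For $W\subseteq[N]$ let $\theta(W)=(|W|/N)^k$. By Hoeffding's inequality and a union bound, except with probability $2^Ne^{-m/128}=o(1)$, for every $W$ the fraction of $a\in A_0$ with $\sigma_a\in W^k$ is at least $\theta(W)-1/16$. Fix keys with both properties.

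A monomial that has a negated variable differs from $g$ at $\emptyset$, whose weight is $1-\lambda>\varepsilon$. Now consider a monotone monomial $h_{S'}$. Let $W$ index the non-toxic blocks disjoint from $S'$, and let $\beta=|S'\cap A_0|/m$. Let $e_+$ be the probability that a sample of type $+$ meets $S'$, and let $e_-$ be the probability that a sample of type $-$ is disjoint from $S'$. Using $(1-1/k)^k\ge1/4$, we get
$$e_+\ge\beta,\qquad e_+\ge1-4\theta(W),\qquad e_-\ge\theta(W)-1/16-\beta .$$
If $\theta(W)\le1/5$, then $e_+\ge1/5$. Otherwise $e_++e_-\ge1/5-1/16=11/80$. In both cases
$$\mathrm{dist}_D(g,h_{S'})\ge\frac\lambda2\Bigl(\frac{11}{80}-\frac1n\Bigr)>\varepsilon .\qquad□$$

### 5.2 The analysis of the tester's view

Let $X_1,\dots,X_s$ be the samples in the no-instance, before relabeling. We compare $g$ with a monotone monomial that is chosen after the samples are drawn. Let $\Gamma\subseteq A_0$ be the set of tags of the samples of type $-$. Let $\Gamma'$ be a uniformly random subset of $A_1$ of the same size, and put
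$$S^*=(S\setminus\Gamma')\cup\Gamma .$$
We show that a run on $h_{S^*}$ looks like a run on the yes-instance, and that a query fixed in advance rarely separates $h_{S^*}$ from $g$.

Let $\Sigma$ record the types, tuples and tags of the samples. A block is *private* to a sample if it is contained in that sample and in no other. Call $\Sigma$ *regular* if there are at most $t$ non-trivial samples, their tags are distinct, and each sample of type $-$ has at least $k/2$ private blocks. Then
$$\Pr[\Sigma\text{ is not regular}]\le1/100+t^2/m+tn^{-4}.\tag{5.3}$$
The first term comes from Markov's inequality, and the second from a union bound over pairs. For the third, note that when the tags are distinct, the tuple of a sample of type $-$ is uniform and independent of the other tuples. Each of its entries repeats an earlier entry, or an entry of another tuple, with probability at most $kt/N<1/256$. So (5.2) applies.

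**Claim 5.2.** *The distribution of $(\pi(X_1),\dots,\pi(X_s),\pi(S^*))$ is within variation distance $1/100+t^2/m$ of the distribution of $(\pi(X_1),\dots,\pi(X_s),\pi(S))$ in the yes-instance.*

*Proof.* The types have the same distribution in the two experiments. Except with probability $1/100$, at most $t$ of them are non-trivial. Fix such types, and in each experiment condition on the tags being distinct, which fails with probability at most $t^2/(2m)$.

Now $\Lambda$ and the tuples have the same joint distribution in the two experiments, so fix them as well. In both experiments, the set defining the monomial consists of the toxic blocks and exactly $m$ tags. These include the tags of all samples of type $-$ and of no sample of type $+$. Any two such configurations differ by a permutation of $A_0\cup A_1$. Their images under the uniform permutation $\pi$ are therefore identically distributed. □

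The next lemma is the core of the lower bound.

**Lemma 5.3.** *In the no-instance, condition on a regular $\Sigma$ and on $\pi(X_1),\dots,\pi(X_s)$. Fix any $Q\subseteq[n]$ and let $Z=\pi^{-1}(Q)$. Then $\Pr[g(Z)\ne h_{S^*}(Z)]\le28/\ell$.*

*Proof.* Call a block *free* if it lies in no sample of type $+$. Given $\Lambda$ and the keys, the probability of $\Sigma$ is zero unless $\Lambda$ indexes only free blocks and the keys of $\Gamma$ agree with $\Sigma$. When these conditions hold, it does not depend on $\Lambda$ or on the keys. Hence, under our conditioning, the following are mutually independent:

- $\Lambda$, which indexes $N/k$ uniformly chosen free blocks;
- the keys of $A_0\setminus\Gamma$, which are uniform;
- $\Gamma'$, which is a uniform subset of $A_1$ of size $|\Gamma|$;
- $\pi$, which maps each cell of the Venn diagram of $X_1,\dots,X_s$ to its prescribed image by an independent uniform bijection.

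In particular, if we fix $\pi$ and $Z$ meets $u$ free blocks, then
$$\Pr_\Lambda[Z\text{ meets no toxic block}]\le(1-1/k)^u\le e^{-u/k}.\tag{5.4}$$

THE CASE $h_{S^*}(Z)=1$ AND $g(Z)=0$. Here $Z$ is disjoint from $\Gamma$, from $A_1\setminus\Gamma'$, and from the toxic blocks. So either $\emptyset\ne Z\cap A_1\subseteq\Gamma'$, or $Z$ unlocks some $a\in A_0\setminus\Gamma$ while meeting no toxic block.

Fix $\pi$. The first event has probability at most $t/m\le1/\ell$. For the second event, suppose first that $Z$ meets at most $N/256=2kt$ blocks. By (5.2), it unlocks some $a\in A_0\setminus\Gamma$ with probability at most $mn^{-4}\le1/n$. If $Z$ meets more than $2kt$ blocks, then at least $kt$ of them are free, and by (5.4) it avoids the toxic blocks with probability at most $e^{-t}\le1/n$. This case therefore has probability at most $2/\ell$.

THE CASE $h_{S^*}(Z)=0$ AND $g(Z)=1$. Here $Z$ is disjoint from $S$, so it meets no toxic block. It must then contain the tag $a_i$ of some sample $X_i$ of type $-$ without unlocking it.

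For each sample $X_i$ of type $-$, let $P_i$ consist of $a_i$ and the $k_i$ private blocks of $X_i$, where $k/2\le k_i\le k$. This is a cell of the Venn diagram. Thus the numbers $z_i=|Z\cap P_i|$ are fixed by the conditioning, and the sets $Z\cap P_i$ are independent uniform subsets of these sizes. Let $x_i=\min\{z_i/k,1\}$. Let $u_i$ be the number of private blocks of $X_i$ that $Z$ meets, and let $F_i$ be the event that $a_i\in Z$ and $u_i<k/4$. In the present case, some $F_i$ occurs.

We first bound $\Pr[F_i]$. We have $a_i\in Z$ with probability at most $2z_i/(k\ell)$. Given this, the other $z_i-1$ elements of $Z\cap P_i$ all lie in a specified family of fewer than $k/4\le k_i/2$ blocks with probability at most $2^{1-z_i}$. There are at most $2^k$ such families, so
$$\Pr[F_i]\le\frac{2z_i}{k\ell}\min\{1,2^{k+1-z_i}\}\le\frac{4x_i}{\ell}.\tag{5.5}$$
The last step uses $z2^{k+1-z}\le k+1\le2k$ for integers $z\ge k+1$.

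We next bound the chance of avoiding the toxic blocks. Since $|P_i|\le2k\ell$, each private block of $X_i$ is met with probability at least $1-e^{-z_i/(2k)}\ge x_i/4$. Hence $\mathbb E[u_i/k]\ge x_i/8$. As $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E[e^{-u_i/k}]\le1-x_i/16\le e^{-x_i/16}.\tag{5.6}$$

The private blocks of the samples of type $-$ are distinct and free. Let $x=\sum_ix_i$, where all sums and products range over these samples. By (5.4), (5.5), (5.6) and independence, the probability of the present case is at most
$$\sum_i\Pr[F_i]\prod_{i'\ne i}\mathbb E[e^{-u_{i'}/k}]\ \le\ \frac{4x}{\ell}\,e^{-(x-1)/16}\ \le\ \frac{64\,e^{1/16}}{e\,\ell}\ \le\ \frac{26}{\ell}.$$
Adding the two cases proves the lemma. □

**Theorem 5.4.** *Let $n$ be sufficiently large and let $\varepsilon\le1/20$. If a non-adaptive tester for $\mathcal{MON}_{\mathcal M}$ or for $\mathcal{MON}$, possibly with two-sided error, takes $s$ samples and has complexity $q$, then*
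$$q\cdot(\varepsilon s+\log n)=\Omega(n/\log n).$$
*In particular, if $\log^3n/n\le\varepsilon\le1/20$, then $q=\Omega\bigl(\sqrt{n/(\varepsilon\log n)}\bigr)$.*

*Proof.* Assume (5.1). The function in the yes-instance belongs to both classes. By Lemma 5.1, with probability $1-o(1)$ the function in the no-instance is at distance more than $\varepsilon$ from both. So the acceptance probabilities in the two experiments differ by at least $1/3-o(1)$.

Now fix the coins of the tester. In the no-instance, condition on a regular $\Sigma$ and on the relabeled samples. The function $h_{S^*}$ labels the samples of type $-$ by $0$ and all other samples by $1$. Because the tester is non-adaptive, all the queries it makes on seeing these labels are determined by the conditioning. Apply Lemma 5.3 to each of these queries and to each relabeled sample. Except with probability $28q/\ell$, the runs on $g$ and on $h_{S^*}$ are identical.

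Combining this with (5.3) and Claim 5.2, the two acceptance probabilities differ by at most
$$\frac2{100}+\frac{2t^2}m+\frac t{n^4}+\frac{28q}\ell=\frac2{100}+O(\zeta)+o(1).$$
For small enough $\zeta$ this is a contradiction. Hence $qtk>\zeta n$, which is the first statement.

Since $s\le q$, it follows that $q=\Omega\bigl(\min\{\sqrt{n/(\varepsilon\log n)},\,n/\log^2n\}\bigr)$. The first term is the smaller one when $\varepsilon\ge\log^3n/n$. □
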